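# Lower and Upper Bounds for the Dimension of Classical Formulations of Relaxed Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed control system with $d$ states and a convex compact control set in $\mathbb R^{d'}$ can be rewritten, following Gamkrelidze, as a classical system with $D=d(d'+1)-1$ controls. We ask whether some other classical system with the same velocity sets can have fewer controls. For $d\ge4$, we construct smooth systems for which every such formulation of class $C^\infty$ has at least $D$ controls. If $d'\le d-3$, the same holds in the class $C^{1,1}$. For $d\ge4$ and bounded sets of states, the worst-case number of controls in the class $C^{1,\alpha}$ is $\alpha\min(D,d^2)$, up to an error of at most $2d+1$, and in the class $C^1$ it is exactly $d$.

**Keywords:** Optimal control, relaxed controls, Gamkrelidze formulation, parametrization of multifunctions, lower bounds.

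**Mathematics Subject Classification:** 49M20, 49J53, 34A60

## 1 Introduction

We study autonomous systems with $d$ states and controls in a compact set $U\subset\mathbb R^{d'}$. In order to apply gradient projection to a relaxed problem with convex $U$, Chryssoverghi, Coletsos and Kokkinis [5, Section 3] rewrite it in Gamkrelidze's form, as a classical problem with $(d+1)(d'+1)-1$ independent scalar controls. They identify this growth as the chief drawback of the approach. One Dirac measure can be saved, as in their Example 3, which leaves
$$D:=d(d'+1)-1$$
controls. We ask how much further any rewriting with the same velocity sets can go, whether or not it is of Gamkrelidze type.

For $d\ge4$, in the worst case over smooth data, not one more control can be saved if the new dynamics must be smooth. When $d'\le d-3$, this is already so for dynamics with a Lipschitz gradient. Lower bounds of the same product form hold for polynomial dynamics with a suitable convex $U$ and, when $d'$ is small compared with $d$, for velocity sets with interior points. On the other hand, $d$ controls suffice on bounded sets of states if the gradient need only be continuous. Between these extremes, the number of controls is linear in the Hölder exponent of the gradient, up to $O(d)$. We close with some examples.

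For relaxed and Gamkrelidze controls, see [7], [12]. The closest earlier results are the parametrization theorems of Ornelas [11] and Łojasiewicz [10] (see also [1, Chapter 9]). They use $d$ controls, but give only Lipschitz dynamics. General Lipschitz multifunctions need not have $C^1$ parametrizations at all, see [3], [4], and Yomdin [14] found obstructions to writing a function as the maximum of a smooth family. In our setting a smooth parametrization exists and only its dimension is in question. We know of no earlier lower bound for this dimension beyond the trivial one, $d$. Our upper bounds adapt the nested cubes of Whitney [13] and Kaufman [9].

## 2 Relaxed systems and their classical formulations

Let $U\subset\mathbb R^{d'}$ be compact, let $f:\mathbb R^d\times U\to\mathbb R^d$ be continuous, and let $M_1(U)$ be the set of probability measures on $U$. The relaxed system
$$y'(t)=\int_U f(y(t),u)\,r(t)(du),\qquad r(t)\in M_1(U),$$
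has the velocity sets $K(y):=\operatorname{co}f(y,U)$.

Let $B\subset\mathbb R^d$ be a closed ball centered at $0$. Under the assumptions of [5], all states lie in such a ball. A *formulation with $N$ controls* on $B$ consists of a compact set $V\subset\mathbb R^N$ and a continuous map $F:B\times V\to\mathbb R^d$ such that
$$F(y,V)=K(y)\quad\text{for every }y\in B. \tag{2.1}$$
Condition (2.1) holds exactly when the classical system $y'=F(y,\theta)$, $\theta(t)\in V$, has the same trajectories in $B$ as the relaxed system. One direction is Filippov's selection theorem [12]. For the other, use constant controls and the continuity of the two set-valued maps.

A formulation is *of class* $C^1$, $C^{m,\alpha}$ or $C^\infty$ if $F$ extends to a map of that class on $\mathbb R^d\times\mathbb R^N$. Here $m\ge1$, $0<\alpha\le1$, and Hölder conditions are required on bounded sets. The lower bounds need less than this. We call a formulation *$(m,\alpha)$-regular* if $F$ and its $y$-derivatives up to order $m$ are continuous on $B\times V$ and $\alpha$-Hölder in $\theta$.

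We write $\Sigma_q$ for the set of probability vectors in $\mathbb R^q$, and $\nabla$ for the Jacobian matrix. The next statement is classical.

**Theorem 2.1** If $U$ is convex, there is a formulation with $D$ controls, as smooth as $f$, with a convex control set.

*Proof.* The set $f(y,U)$ is connected. By the Fenchel–Bunt theorem [8], every point in the convex hull of a connected subset of $\mathbb R^d$ is a convex combination of $d$ of its points. Hence we can take
$$V_G:=\Sigma_d\times U^d,\qquad F_G(y,v,w):=\sum_{i=1}^d v_if(y,w_i).$$
Eliminating $v_d$ identifies $V_G$ with a convex subset of $\mathbb R^D$. ∎

## 3 Lower bounds

If a selection $F(\cdot,\theta)$ of $K$ touches the boundary of $K$, some of its derivatives are determined. We shall arrange that these derivatives reveal all the weights and all the points of a Gamkrelidze control. The first lemma is a form of the familiar envelope argument.

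**Lemma 3.1** Let $h(\eta,u)=h^0(u)+A(u)\eta$, where $\eta\in\mathbb R^l$, and $h^0:U\to\mathbb R^d$ and $A:U\to\mathbb R^{d\times l}$ are continuous. Let $z$ be a row vector such that the maximizers of $zh^0$ on $U$ are exactly $u_1,\dots,u_q$, and suppose that $h^0(u_1),\dots,h^0(u_q)$ are affinely independent. Let $g$ be differentiable at $0$, with $g(\eta)\in\operatorname{co}h(\eta,U)$ for small $\eta$, and $g(0)=\sum_i v_ih^0(u_i)$ for some $v\in\Sigma_q$. Then
$$z\nabla g(0)=\sum_{i=1}^q v_i\,zA(u_i).$$

*Proof.* Write $g(\eta)=\int h(\eta,u)\,\mu_\eta(du)$ with $\mu_\eta\in M_1(U)$. Any weak star cluster point $\mu$ of $\mu_\eta$ as $\eta\to0$ satisfies $\int h^0d\mu=g(0)$. Applying $z$ shows that $\mu$ is concentrated on the points $u_i$. By affine independence, its weights are the $v_i$. Thus $\mu_\eta\to\sum_i v_i\delta_{u_i}$, and
$$zg(\eta)-zg(0)\le\int zA(u)\eta\,\mu_\eta(du)=\sum_i v_i\,zA(u_i)\eta+o(\|\eta\|).$$
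Using this for both $\eta$ and $-\eta$ gives the result. ∎

From now on, $s_k:=2^{-k}$ for $k\ge1$.

**Lemma 3.2** Let $a^k=(a_1^k,\dots,a_q^k)\in(\mathbb R^n)^q$ be a sequence whose set of cluster points has nonempty interior. Let $V\subset\mathbb R^N$ be compact, let $\bar s>0$, and let $\Phi:[0,\bar s]\times V\to\mathbb R^{q-1}\times(\mathbb R^n)^q$ be continuous, with $\Phi(0,\cdot)$ $\alpha$-Hölder. Suppose that
$$(v_1,\dots,v_{q-1};\,v_1a_1^k,\dots,v_qa_q^k)\in\Phi(s_k,V)$$
for all large $k$ and all $v\in\Sigma_q$. Then $N\ge\alpha\,(q(n+1)-1)$.

*Proof.* By compactness, $\Phi(0,V)$ contains $(v_1,\dots,v_{q-1};v_1a_1,\dots,v_qa_q)$ for every cluster point $a$ and every $v\in\Sigma_q$. Where all $v_i$ are positive, this expression is a diffeomorphism in the variables $(v_1,\dots,v_{q-1},a)$. So $\Phi(0,V)$ has nonempty interior in $\mathbb R^{q(n+1)-1}$. An $\alpha$-Hölder image of a subset of $\mathbb R^N$ has Hausdorff dimension at most $N/\alpha$. ∎

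The following construction will be used twice. Given disjoint closed balls $U_1,\dots,U_q\subset U$, choose a dense sequence $(u_1^k,\dots,u_q^k)$ in $U_1\times\dots\times U_q$. Every point of this product is then a cluster point of the sequence. With the Euclidean norm, set
$$\psi(s,u):=\sum_{k\ge1}c_k\,\varphi_k(s)\prod_{i=1}^q\|u-u_i^k\|^2. \tag{3.1}$$
Here $\varphi_k\ge0$ is smooth, supported in $(2s_k/3,4s_k/3)$, and $\varphi_k(s_k)=1$. We take $c_k>0$ so small that the $k$-th term has $C^k$ norm at most $2^{-k}$ on $\{\|u\|\le k\}$. Then $\psi$ is smooth and nonnegative, $\psi(0,\cdot)=0$, and the zeros of $\psi(s_k,\cdot)$ are exactly $u_1^k,\dots,u_q^k$.

**Theorem 3.3** Let $d\ge4$, $m\ge1$ and $0<\alpha\le1$.

(i) Let $U\subset\mathbb R^{d'}$ be any compact set with nonempty interior, and put $n:=\min(d',m(d-3))$. There is $f\in C^\infty$ such that every $(m,\alpha)$-regular formulation, on any ball $B$, has
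$$N\ge\alpha\,(d(n+1)-1). \tag{3.2}$$
In particular, $N\ge D$ if $\alpha=1$ and $m(d-3)\ge d'$.

(ii) If $3\le d'\le m(d-3)+2$, there are a polynomial $f$ and a convex compact $U\subset\mathbb R^{d'}$ for which (3.2) holds with $n=d'-2$, that is, $N\ge\alpha(D-2d)$.

*Proof.* **Step 1. Auxiliary data.** In each case we produce points $u_1^k,\dots,u_d^k\in U$ and functions $\psi,L_1,\dots,L_d$ of $(s,u)$ with the following properties.

- (a) On $U$, the function $\psi(s_k,\cdot)$ is nonnegative and vanishes exactly at $u_1^k,\dots,u_d^k$.
- (b) $\sum_iL_i\equiv1$, and $L_i(s_k,u_l^k)$ equals $1$ if $i=l$ and $0$ otherwise.
- (c) If $a_i^k$ consists of the first $n$ coordinates of $u_i^k$, the set of cluster points of $(a_1^k,\dots,a_d^k)$ has nonempty interior.

In case (i), use (3.1) with $q=d$, and a smooth partition of unity $L_1(u),\dots,L_d(u)$ with $L_i=1$ on $U_i$.

In case (ii), write $u=(a,\tau,\rho)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Take $(a_1^k,\dots,a_d^k)$ dense in $[0,1]^{nd}$ and put
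$$u_i^k:=(a_i^k,\ i+s_k,\ (i+s_k)^2).$$
Let $E$ be the closure of the set of these points, let $U:=\operatorname{co}E$, and define
$$\psi:=\rho-\tau^2+\prod_{i=1}^d(\tau-s-i)^2,\qquad L_i:=\prod_{l\ne i}\frac{\tau-s-l}{i-l}.$$
On $U$ we have $\rho\ge\tau^2$. By strict convexity, equality holds only for convex combinations of points of $E$ with a common value of $\tau$. The only point of $E$ with $\tau=i+s_k$ is $u_i^k$, which gives (a). Property (b) holds because the $L_i$ are Lagrange polynomials in $\tau-s$, and (c) is clear.

**Step 2. The system.** Write $y=(x,\eta,s)\in\mathbb R^2\times\mathbb R^{d-3}\times\mathbb R$, and put $\ell_i(x):=x_1+i\,x_2$ for $i=1,\dots,d$. Let $\pi_1,\dots,\pi_n$ be distinct members of the list of $m(d-3)$ monomials
$$\eta_l\,x_1^{\,b}x_2^{\,m-1-b},\qquad 1\le l\le d-3,\quad 0\le b\le m-1.$$
Denoting by $u^{(j)}$ the coordinates of $u$, define the components of $f$ by
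$$f_i(y,u):=L_i(s,u)\Big[(1-\psi(s,u))\,\ell_i(x)^m+\sum_{j=1}^n u^{(j)}\pi_j(x,\eta)\Big]. \tag{3.3}$$
This map is homogeneous of degree $m$ in $\xi:=(x,\eta)$. Hence $K(\varepsilon\xi,s)=\varepsilon^mK(\xi,s)$ for $\varepsilon>0$.

**Step 3. Reduction to polynomial selections.** Let $(F,V)$ be an $(m,\alpha)$-regular formulation on $B$, and let $s\ge0$ be small. Since $F(\xi,s,\theta)=O(\|\xi\|^m)$, the Taylor polynomial of order $m$ of $F(\cdot,s,\theta)$ at $\xi=0$ is homogeneous of degree $m$. Call it $P_{s,\theta}$. For fixed $\xi$,
$$\varepsilon^{-m}F(\varepsilon\xi,s,\theta)\to P_{s,\theta}(\xi)\quad\text{as }\varepsilon\to0^+,\text{ uniformly in }\theta\in V.$$
For all small $\varepsilon$, the left-hand side maps the compact set $V$ onto $K(\xi,s)$. Therefore
$$\{P_{s,\theta}(\xi):\theta\in V\}=K(\xi,s)\quad\text{for every }\xi\in\mathbb R^{d-1}. \tag{3.4}$$

Let $\Phi(s,\theta)$ list the coefficients of $x_1^m$ in the first $d-1$ components of $P_{s,\theta}$, followed by the coefficients of $\pi_1,\dots,\pi_n$ in each of the $d$ components. These are fixed multiples of $y$-derivatives of $F$ of order $m$. So $\Phi$ is continuous, and $\alpha$-Hölder in $\theta$.

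**Step 4. The coefficients are forced.** Fix a large $k$ and $v\in\Sigma_d$. At $x=(1,0)$, $\eta=0$, $s=s_k$, the vector $f(y,u_i^k)$ is the $i$-th unit vector $e_i$. By (3.4), there is $\theta\in V$ such that $P:=P_{s_k,\theta}$ satisfies $P((1,0),0)=v$.

By (3.3) and (3.4), $|P_i(x,0)|\le C|\ell_i(x)|^m$ for all $x$. A form of degree $m$ with this property is a constant multiple of $\ell_i^m$. Thus
$$P_i(x,0)=v_i\,\ell_i(x)^m\quad\text{for all }x\in\mathbb R^2. \tag{3.5}$$

Now fix any $x$ at which no $\ell_i$ vanishes, and put
$$h(\eta,u):=f(x,\eta,s_k,u),\qquad g(\eta):=P(x,\eta),\qquad z_i:=\ell_i(x)^{-m}.$$
By (b), $zh^0=1-\psi(s_k,\cdot)$. By (a), the maximizers of this function are the points $u_i^k$. The vectors $h^0(u_i^k)=\ell_i(x)^me_i$ are linearly independent. In view of (3.4) and (3.5), Lemma 3.1 applies. For each $l$ it gives
$$\sum_{i=1}^d\frac{R_{il}(x)}{\ell_i(x)^m}=0,\qquad R_{il}(x):=\frac{\partial}{\partial\eta_l}\Big[P_i-v_i\sum_{j=1}^n a_{ij}^k\pi_j\Big](x,0),$$
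where $a_{ij}^k$ are the coordinates of $a_i^k$.

Clearing denominators yields a polynomial identity. The forms $\ell_i$ are pairwise coprime, so $\ell_i^m$ divides $R_{il}$. Since $R_{il}$ has degree at most $m-1$, it is zero. Hence the coefficient of $\pi_j$ in $P_i$ is $v_ia_{ij}^k$, and
$$\Phi(s_k,\theta)=(v_1,\dots,v_{d-1};\,v_1a_1^k,\dots,v_da_d^k).$$
By (c), Lemma 3.2 with $q=d$ proves (3.2). ∎

The theorem concerns arbitrarily small balls. We may therefore multiply $f$ by a cutoff in $y$, after which it satisfies the growth and Lipschitz assumptions of [5].

The velocity set of (3.3) shrinks to a point at $y=0$. The next result shows that the product growth also occurs without this degeneracy. Its bound is $(1-o(1))\,\alpha D$ when $d'/d\to0$.

**Theorem 3.4** Let $U\subset\mathbb R^{d'}$ be compact with nonempty interior, and suppose that
$$q:=\Big\lfloor\frac{d^2-1}{d+d'-1}\Big\rfloor\ge1.$$
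There is $f\in C^\infty$, with $0\in\operatorname{int}K(0)$, such that every $(1,\alpha)$-regular formulation, on any ball $B$, has $N\ge\alpha\,(q(d'+1)-1)$.

*Proof.* We have $q<d$. Put $p:=d+1-q$, so that $qd'\le p(d-1)$. Choose disjoint closed balls $U_1,\dots,U_{d+1}\subset U$ and a smooth nonnegative partition of unity $L_1,\dots,L_{d+1}$ with $L_i=1$ on $U_i$. Define $\psi$ by (3.1), using the first $q$ balls. Let $A(u)$ be a $p\times(d-1)$ matrix whose entries are the $qd'$ numbers $L_i(u)u^{(j)}$, $i\le q$, $j\le d'$, in fixed positions, and zeros elsewhere.

For $y=(\eta,s)\in\mathbb R^{d-1}\times\mathbb R$, define $f=(f^1,f^2)\in\mathbb R^{q-1}\times\mathbb R^p$ by
$$f^1:=(L_i(u))_{1\le i<q},\qquad f^2:=\big(L_{q+l}(u)+\psi(s,u)\big)_{1\le l\le p}+A(u)\eta.$$
Then $K(0)=\operatorname{co}\{0,e_1,\dots,e_d\}$.

Let $F=(F^1,F^2)$ be a $(1,\alpha)$-regular formulation. For large $k$ and $v\in\Sigma_q$, choose $\theta$ with
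$$F(0,s_k,\theta)=\sum_{i=1}^q v_if(0,s_k,u_i^k)=(v_1,\dots,v_{q-1};0).$$
Let $z=(0,-\zeta)$, where $\zeta\in\mathbb R^p$ has positive entries. The maximizers of $zf(0,s_k,\cdot)$ are exactly the points $u_i^k$, and their images $e_1,\dots,e_{q-1},0$ are affinely independent. Such vectors $\zeta$ span $\mathbb R^p$, so Lemma 3.1 gives
$$\nabla_\eta F^2(0,s_k,\theta)=\sum_{i=1}^q v_iA(u_i^k).$$
The entries of this matrix in the chosen positions are the coordinates of $v_1u_1^k,\dots,v_qu_q^k$. Let $\Phi(s,\theta)$ consist of $F^1(0,s,\theta)$ and these entries of $\nabla_\eta F^2(0,s,\theta)$. Lemma 3.2 with $n=d'$ gives the bound.

Finally, subtracting the barycenter of $K(0)$ from $f$ and $F$ does not affect the number of controls, and makes $0$ an interior point. ∎

This bound also applies to a single problem with the fixed initial state $y(0)=0$ and horizon $T$, after a cutoff in $y$. Indeed, all points of a small ball are reached at time $T/2$. Continuing from there with constant controls shows that any autonomous classical system which satisfies the assumptions of [5], and has the same trajectories from $0$, satisfies (2.1) on that ball.

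## 4 Upper bounds

We use the following gluing principle.

(G) Let $Z$ be a convex subset of a Euclidean space, let $z_0\in Z$, let $\varphi_1,\dots,\varphi_r:\mathbb R^N\to Z$ be smooth, and let $E\subset\mathbb R^N$ be bounded. Then there is a smooth map $\mathbb R^N\to Z$, equal to $z_0$ outside a compact subset of $(0,1)^N$, whose image contains every $\varphi_l(E)$.

To see this, place rescaled copies of the $\varphi_l$ in disjoint small cubes, and join each to $z_0$ with a bump function.

**Theorem 4.1** Let $d\ge1$, and let $B$ be any ball.

(i) If $U$ is compact, not necessarily convex, and $f,f_y$ are continuous on $\mathbb R^d\times U$, there is a formulation of class $C^1$ with $V=[0,1]^d$.

(ii) Let $U$ be convex and compact, $f\in C^2(\mathbb R^d\times\mathbb R^{d'})$ and $0<\alpha\le1$. If
$$N>(1+\alpha)(d-1)+\alpha\min(D,d^2),$$
there is a formulation of class $C^{1,\alpha}$ with $V=[0,1]^N$.

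*Proof.* At each scale we cover most of $K(y)$ by finitely many simplices, and refine only near the boundary. In this proof we use maximum norms and the induced matrix norms. Cubes are closed, and $tQ$ is the cube concentric with $Q$ and $t$ times as wide. After an affine change of the argument $y$, we may assume that $B\subset Q_0:=[0,1]^d$.

**Step 1. Parameters.** Write $K(y)=\{g_\omega(y):\omega\in\Omega\}$. In (i), take $\Omega=M_1(U)$ and $g_\omega=\int f(\cdot,u)\,\omega(du)$. In (ii), take $\Omega=V_G$ and $g_\omega=F_G(\cdot,\omega)$.

Choose a bounded map $\Lambda:3Q_0\times\Omega\to\mathbb R^e$ with
$$\|\nabla g_\omega(y)-\nabla g_{\omega'}(y)\|\le\|\Lambda(y,\omega)-\Lambda(y,\omega')\|. \tag{4.1}$$
We can always take the entries of the matrix $d\cdot\nabla g_\omega(y)$, with $e=d^2$. In (ii) we can also take a large constant multiple of $\omega$, with $e=D$, and we use the smaller $e$. Put
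$$\beta:=(1+\alpha)(d-1)+\alpha e.$$
In (i), set $N:=d$ and fix $\alpha\in(0,1)$ so small that $\beta<d$. In both cases $N>\beta$ and $N\ge d$.

Let $c_0=c_0(d,e)$ be the constant found in Step 2. Fix $\lambda>0$, with $1/(2\lambda)$ an integer, such that
$$3^d(c_0\lambda^{-\beta}+1)\le(2\lambda)^{-N}. \tag{4.2}$$
Choose a positive nonincreasing sequence $\sigma_j\to0$ with $\sigma_{j+1}\ge\lambda^\alpha\sigma_j$ and
$$\|\Lambda(y,\omega)-\Lambda(y',\omega)\|\le\sigma_j/3\quad\text{whenever }\|y-y'\|\le2\lambda^j. \tag{4.3}$$
In (ii), take $\sigma_j=\sigma_0\lambda^{\alpha j}$ with $\sigma_0$ large. In (i), start from a large $\sigma_0$ and let $\sigma_{j+1}$ be the least number that satisfies both inequalities. This sequence is nonincreasing, and it tends to $0$ because $f_y$ is uniformly continuous on $3Q_0\times U$. Put $\delta_j:=4\lambda^{j-1}\sigma_j$, so that $\lambda^{-1}\le\delta_j/\delta_{j+1}\le\lambda^{-1-\alpha}$.

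A *node of level $j$* consists of cubes $Q\subset Q_0$ and $C\subset[0,1]^N$ of side $\lambda^j$, a set $S\subset\Omega$, and a representative $\bar\omega\in S$, such that
$$\|g_\omega(y)-g_{\omega'}(y)\|\le\delta_j,\qquad\|\Lambda(y,\omega)-\Lambda(y,\omega')\|\le\sigma_j \tag{4.4}$$
for all $y\in3Q$ and $\omega,\omega'\in S$. Its *plateau* is $2Q\times\frac12C$. For $\sigma_0$ large, $Q_0$, $[0,1]^N$, $\Omega$ and any $\bar\omega$ form a node. This is the only node of level $0$ that we use, and we set $F_0(y,\theta):=g_{\bar\omega}(y)$.

We shall construct finitely many nodes at each level $j$, and maps $F_j$ on $\mathbb R^d\times\mathbb R^N$, with three properties:

- the plateaus of level $j$ are disjoint;
- on each of them, $F_j(y,\theta)=g_{\bar\omega}(y)$ for the corresponding representative;
- $F_j(y,\theta)\in K(y)$ everywhere.

**Step 2. Subdivision of a node.** Take a node of level $j$. Divide $Q$ into cubes $Q'$ of side $\lambda^{j+1}$, so that $3Q'\subset2Q$. Fix one of them, with center $c$. By (4.1) and (4.4), for $y\in3Q'$ and $\omega,\omega'\in S$,
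$$\|(g_\omega-g_{\omega'})(y)-(g_\omega-g_{\omega'})(c)\|\le2\lambda^{j+1}\sigma_j\le\delta_{j+1}/2. \tag{4.5}$$

Take a grid of mesh $\delta_{j+1}/2$ in $\mathbb R^d$ and a grid of mesh $\sigma_{j+1}/3$ in $\mathbb R^e$. Partition $S$ into nonempty classes $S_1,\dots,S_M$ according to the pair of cells containing $g_\omega(c)$ and $\Lambda(c,\omega)$, and pick $\omega_a\in S_a$. At most $(4\lambda^{-1-\alpha})^d$ cells of the first grid occur, and at most $(5\lambda^{-\alpha})^e$ of the second. So $M$ is bounded independently of the node. By (4.3) and (4.5), each class satisfies (4.4) at level $j+1$ on $3Q'$.

Call $S_a$ *active* if there are $\omega\in S_a$ and $y\in Q'$ with
$$g_\omega(y)\notin\operatorname{co}\{g_{\omega_1}(y),\dots,g_{\omega_M}(y)\}.$$
We claim that at most $c_0\lambda^{-\beta}$ classes are active.

For such $\omega$ and $y$, separation gives a row vector $z$ with $\sum_i|z_i|=1$ and $zg_{\omega_b}(y)<zg_\omega(y)$ for all $b$. By (4.5) and the definition of the classes,
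$$zg_{\omega'}(c)\le zg_\omega(c)+\delta_{j+1}\quad\text{for all }\omega'\in S.$$
Thus $g_\omega(c)$ lies within $\delta_{j+1}$ of the boundary in $\mathbb R^d$ of the convex set $H:=\overline{\operatorname{co}}\{g_{\omega'}(c):\omega'\in S\}$.

The set $H$ lies in a cube of side $\delta_j$. The Euclidean projection onto $H$ is nonexpansive and maps the boundary of this cube onto $\partial H$, even when $H$ has empty interior. Hence the $\delta_{j+1}$-neighborhood of $\partial H$ meets at most $c(d)(\delta_j/\delta_{j+1})^{d-1}$ cells of the first grid. The claim follows with $c_0=5^ec(d)$.

**Step 3. Definition of $F_{j+1}$.** Color the cubes $Q'$ with $3^d$ colors, according to their grid indices modulo $3$. For cubes of one color, the sets $3Q'$ have disjoint interiors. Divide $\frac12C$ into $(2\lambda)^{-N}$ cubes of side $\lambda^{j+1}$, and reserve $\lfloor c_0\lambda^{-\beta}\rfloor+1$ of them for each color, as (4.2) allows.

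For each $Q'$, choose distinct cubes reserved for its color: one cube $C_a$ for each active class, and one further cube $C_*$. The boxes $3Q'\times C_a$ and $3Q'\times C_*$ all lie in the plateau of the node, and they have disjoint interiors. The quadruples $(Q',C_a,S_a,\omega_a)$ are the children of the node.

We use three kinds of smooth functions.

- $\chi(y)\in[0,1]$ equals $1$ on $2Q'$ and is supported in the interior of $3Q'$.
- $\kappa_a(\theta)\in[0,1]$ equals $1$ on $\frac12C_a$ and is supported in the interior of $C_a$.
- $p(\theta)\in\mathbb R^M$ is supported in the interior of $C_*$ and satisfies $p\ge0$ and $\sum_bp_b\le1$. Its image contains every vector of $\Sigma_M$ with at most $d+1$ nonzero entries.

The map $p$ exists by (G). Indeed, $N\ge d$, and squared spherical coordinates parametrize each simplex of dimension at most $d$. Since $M$ is bounded, all these functions can be obtained by translating and rescaling finitely many fixed ones. Their derivatives of order $r\le2$ are then $O(\lambda^{-rj})$. Here and below, constants may depend on $\lambda$ and on the data, but not on the node or its level.

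Set
$$F_{j+1}:=\begin{cases}g_{\bar\omega}+\chi\,\kappa_a\,(g_{\omega_a}-g_{\bar\omega})&\text{on }3Q'\times C_a,\\[2pt] g_{\bar\omega}+\chi\sum_{b=1}^Mp_b\,(g_{\omega_b}-g_{\bar\omega})&\text{on }3Q'\times C_*,\end{cases} \tag{4.6}$$
for all nodes of level $j$ and all $Q'$, and $F_{j+1}:=F_j$ elsewhere. The values in (4.6) are convex combinations of points of $K(y)$, and $F_{j+1}=g_{\omega_a}$ on the plateau of each child. So the three properties persist. Each correction has compact support in the interior of its box, so $F_{j+1}$ is $C^1$ in case (i) and $C^2$ in case (ii).

**Step 4. Convergence and smoothness.** We have $\|F_{j+1}-F_j\|\le\delta_j$. Thus $F_j$ converges uniformly to a map $F$ with $F(y,\theta)\in K(y)$.

By (4.1) and (4.4), the Jacobian of (4.6) differs from $(\nabla g_{\bar\omega},0)$ by $O(\sigma_j+\delta_j\lambda^{-j})=O(\sigma_j)$. Let $l>j$. Outside the plateaus of level $j$, we have $F_l=F_j$. At a point of such a plateau, $\nabla F_l$ is either $\nabla F_j=(\nabla g_{\bar\omega},0)$, or the Jacobian of a single formula (4.6) belonging to this node or one of its descendants. The representative of any descendant lies in $S$, and $(\sigma_j)$ is nonincreasing. Using (4.1) and (4.4) again, we obtain
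$$\sup\|\nabla F_l-\nabla F_j\|=O(\sigma_j)\quad\text{uniformly in }l>j. \tag{4.7}$$
Therefore $F\in C^1$.

In case (ii), the second derivatives of (4.6) are
$$O(1+\sigma_j\lambda^{-j}+\delta_j\lambda^{-2j})=O(\lambda^{(\alpha-1)j}).$$
Near every point, $F_j$ is given either by $F_0$ or by a single formula (4.6) of a level below $j$. So the same bound holds for the second derivatives of $F_j$ on bounded sets. Consider two points of a bounded set at a distance in $(\lambda^{j+1},\lambda^j]$. By (4.7), the values of $\nabla F$ at these points differ by
$$O(\sigma_j+\lambda^{(\alpha-1)j}\lambda^j)=O(\lambda^{\alpha j}).$$
Hence $F\in C^{1,\alpha}$. This argument includes $\alpha=1$.

**Step 5. Surjectivity.** Fix $y\in Q_0$ and $\omega\in\Omega$, and start at the node of level $0$. Given a node of level $j$ with $y\in Q$ and $\omega\in S$, choose $Q'\ni y$ and the class $S_a\ni\omega$. If this class is active, pass to the corresponding child.

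If it is not active, then by Carathéodory's theorem $g_\omega(y)$ is a convex combination of at most $d+1$ of the points $g_{\omega_b}(y)$. So $g_\omega(y)=F_{j+1}(y,\theta)$ for some $\theta$ in the interior of $C_*$. The point $(y,\theta)$ lies in no plateau of level $j+1$, and therefore $F(y,\theta)=g_\omega(y)$.

If the process never stops, the nested cubes $C$ have a common point $\theta$, and $(y,\theta)$ lies in all the corresponding plateaus. Then $\|F_j(y,\theta)-g_\omega(y)\|\le\delta_j$ for every $j$, and again $F(y,\theta)=g_\omega(y)$. ∎

Part (i) provides the differentiability and the convex control set required by the gradient projection method of [5], even for nonconvex $U$. We make no claim about its numerical merit, since $F$ is locally constant in $\theta$ on large sets.

We can now combine the bounds. For a smoothness class $\mathcal C$, let $\mathcal N(\mathcal C)$ be the least $N$ with the following property: for every $f\in C^\infty$, every convex compact $U\subset\mathbb R^{d'}$ and every ball $B$, there is a formulation of class $\mathcal C$ with a convex control set $V\subset\mathbb R^N$.

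**Theorem 4.2** Let $d\ge4$ and $d'\ge1$.

(i) $\mathcal N(C^\infty)=D$. Moreover, $\mathcal N(C^{m,1})=D$ whenever $m(d-3)\ge d'$.

(ii) For $0<\alpha\le1$,
$$\alpha\min(D,\ d^2-2d-1)\le\mathcal N(C^{1,\alpha})\le\alpha\min(D,d^2)+2d-1.$$
In particular, $\mathcal N(C^{1,1})=D$ for $d'\le d-3$, whereas $\mathcal N(C^{1,1})<D$ for $d'\ge d+2$.

(iii) $\mathcal N(C^1)=d$.

*Proof.* Part (i) follows from Theorems 2.1 and 3.3(i). The inequalities in (ii) follow from Theorem 3.3(i) with $m=1$ and from Theorem 4.1(ii). If $d'\ge d+2$, then $D>d^2+2d-1$, which gives the last assertion of (ii). For (iii), Theorem 4.1(i) gives the upper bound. The lower bound holds because $K(0)$ can have nonempty interior, as for $f_i=(u^{(1)})^i$ on a cube, and $C^1$ maps do not increase Hausdorff dimension. ∎

The hard systems of Section 3 have either nonanalytic dynamics or an irregular control set. The last theorem shows that some such feature is needed. It also shows that the obstruction persists for polynomial data on a box once bounds on the derivatives are required.

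**Theorem 4.3** (i) If $f$ is real analytic and $U$ is convex, compact and subanalytic, then on every ball there is a $C^\infty$ formulation with $V=[0,1]^{2d}$.

(ii) Let $d\ge4$, $m(d-3)\ge d'$, $U=[0,1]^{d'}$ and $N<D$, and let $B$ be a ball. There are polynomial maps $f^\nu$, converging with all their derivatives on $B\times U$, such that any $C^{m,1}$ formulations $(F^\nu,[0,1]^N)$ of them satisfy $\|F^\nu\|_{C^{m,1}(B\times[0,1]^N)}\to\infty$.

*Proof.* (i) The set $\{(y,\xi):y\in B,\ \xi\in K(y)\}$ is compact and subanalytic, of dimension at most $2d$. By definable choice for globally subanalytic sets [6], there is a subanalytic map $\omega(y,\xi)\in V_G$ on it with $F_G(y,\omega(y,\xi))=\xi$. The closure $X$ of its image is a compact subanalytic set of dimension at most $2d$.

By the uniformization theorem [2, Theorem 0.1], $X$ is the image of a compact analytic manifold of the same dimension under an analytic map. Cover this manifold by finitely many charts, add dummy variables if necessary, and apply (G) with $Z=V_G$. We obtain a smooth $\Psi:\mathbb R^{2d}\to V_G$ with $\Psi([0,1]^{2d})\supset X$. Take $F(y,\theta):=F_G(y,\Psi(\theta))$.

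(ii) Let $f^\nu$ be polynomials converging in $C^\infty(B\times U)$ to the map $f$ of Theorem 3.3(i). Suppose that the norms of $F^\nu$ are bounded along a subsequence. By the Arzelà–Ascoli theorem, a further subsequence converges in $C^m$ to an $(m,1)$-regular map $F$. Equality (2.1) passes to the limit in the Hausdorff distance. This gives a formulation for $f$ with $N<D$ controls, contrary to Theorem 3.3(i). ∎

## 5 Examples

**Example 1.** The table compares the number of independent controls in the general formulation of [5] with the worst-case values given by Theorems 4.1 and 4.2.

| $(d,d')$ | Formulation of [5] | $\mathcal N(C^\infty)$ | $\mathcal N(C^{1,1})$ | $\mathcal N(C^{1,1/2})$ | $\mathcal N(C^1)$ |
|---|---|---|---|---|---|
| $(4,1)$ | 9 | 7 | 7 | 4 to 7 | 4 |
| $(20,10)$ | 230 | 219 | 219 | 110 to 139 | 20 |
| $(10,30)$ | 340 | 309 | 79 to 119 | 40 to 64 | 10 |

**Example 2.** Let $d=20$ and $U=[0,1]^2$, so that $D=59$. Theorem 3.4 applies with $q=19$. It gives a system whose velocity sets near the origin contain a fixed ball, and whose $C^{1,1}$ formulations all have at least $56$ controls. By Theorem 4.1(i), the same system has a $C^1$ formulation with $20$ controls.

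We have not determined $\mathcal N(C^\infty)$ in general for $d\le3$, nor the exact value of $\mathcal N(C^{1,\alpha})$ within the interval of Theorem 4.2(ii).

## References

[1] J.-P. Aubin and H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston (1990).

[2] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publications Mathématiques de l'IHÉS, 67 (1988), 5-42.

[3] P. Cannarsa and K. T. Nguyen, Exterior sphere condition and time optimal control for differential inclusions, SIAM Journal on Control and Optimization, 49 (2011), 2558-2576.

[4] P. Cannarsa and P. R. Wolenski, Semiconcavity of the value function for a class of differential inclusions, Discrete and Continuous Dynamical Systems, 29 (2011), 453-466.

[5] I. Chryssoverghi, J. Coletsos and B. Kokkinis, Classical and relaxed optimization methods for optimal control problems, International Mathematical Forum, 2, 30 (2007), 1477-1498.

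[6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Mathematical Journal, 84 (1996), 497-540.

[7] R. V. Gamkrelidze, Principles of Optimal Control Theory, Plenum Press, New York (1978).

[8] J.-B. Hiriart-Urruty and C. Lemaréchal, Fundamentals of Convex Analysis, Springer, Berlin (2001).

[9] R. Kaufman, A singular map of a cube onto a square, Journal of Differential Geometry, 14 (1979), 593-594.

[10] S. Łojasiewicz, Jr., Parametrizations of convex sets, in Progress in Approximation Theory, Academic Press, Boston (1991), 629-648.

[11] A. Ornelas, Parametrization of Carathéodory multifunctions, Rendiconti del Seminario Matematico della Università di Padova, 83 (1990), 33-44.

[12] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York (1972).

[13] H. Whitney, A function not constant on a connected set of critical points, Duke Mathematical Journal, 1 (1935), 514-517.

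[14] Y. Yomdin, On functions representable as a supremum of a family of smooth functions, SIAM Journal on Mathematical Analysis, 14 (1983), 239-246; Part II, 17 (1986), 961-969.
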